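# Exact Word-Level Inference for Ring Arithmetic: A Treewidth–Treedepth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic inference over $k$-bit words is usually performed by splitting words into bits or by calling an SMT solver, and either route can take time exponential in $k$. We study models whose factors are Boolean combinations of polynomial equations modulo $2^k$ and tests on ordinary discrete variables. The number of words and the degrees are unrestricted. Let $s$ be the size of the model, with $k$ counted in unary. Let $w$ be its treewidth, and let $h$ be the treedepth of the graph joining words that share an equation.

We show that every word can be replaced by a weighted variable of $O(2^h\log s)$ bits without changing the partition function or enlarging the graph. Exact inference therefore takes deterministic time $s^{O(w2^h)}$. For monotone arithmetic circuits and $w\ge4$, this exponent is optimal up to a constant factor. For minor-closed graph classes we obtain a dichotomy: inference is polynomial if $w$ and $h$ are both bounded, and otherwise even satisfiability is NP-hard.

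## 1 Introduction

For graphical models over small domains, treewidth explains when exact inference is efficient. Variables that hold machine words fall outside this explanation. A word of width $k$ has $2^k$ values, so even one message of the junction tree algorithm is exponentially long. Splitting words into bits does not solve the problem, because multiplier circuits destroy the graph structure.

Chakraborty, Meel, Mistry and Vardi (2016) proposed to count at the level of words. They designed word-level hash functions and passed the resulting queries to an SMT solver. Their running time is polynomial relative to an NP oracle, and their evidence for the benefit of word-level reasoning is experimental. They associate poor performance with heterogeneous widths, extraction and multiplication. Their work leaves a basic question open: *for which models can word-level reasoning provably remove the exponential cost of the width?*

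We answer this question, in terms of graph structure, for the ring operations $+,-,*$ with equality. Wide words may be mixed freely with Boolean and other discrete variables. Two parameters matter. One is the treewidth $w$ of the whole model. The other is the treedepth $h$ of the *equation graph*, which joins words that occur in a common equation. For models of size $s\ge k$ we prove the following.

1. **Width reduction.** In time $s^{O(2^h)}$, each word can be given a weighted domain of $s^{O(2^h)}$ values so that the joint distribution of the truth values of all equations is preserved exactly (Theorem 2). No bound on treewidth is needed, so the reduction can also precede a hashing-based counter.
2. **Exact inference.** The partition function is computable in deterministic time $s^{O(w2^h)}$, without an oracle (Theorem 3).
3. **Optimality.** The algorithm builds a monotone arithmetic circuit. For all $w\ge4$ and $h\ge1$, some models require such circuits to have size $s^{\Omega(w2^h)}$ (Theorem 4).
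4. **Dichotomy.** Suppose the two graphs are restricted to minor-closed classes. Unless $\mathsf P=\mathsf{NP}$, inference is polynomial exactly when both parameters are bounded (Theorem 5).

Thus multiplication and the mixing of words with bits are compatible with polynomial-time inference. Unrestricted extraction makes satisfiability NP-hard already for one word (Proposition 1).

The reduction rests on symmetries that are invisible in the syntax of the model. Once the words above it in an elimination forest are fixed, the values of a word fall into a few residue classes. When the word moves within its class, the words below it can be permuted nonlinearly so that no equation changes its truth value.

## 2 Preliminaries

A *word* is a variable over $\mathbb Z/2^k$. A *ring term* is built from words and constants using $+,-,*$. Subterms may be shared, so degrees may be exponential. An *equation* is an equality of ring terms. Equations can express bitwise negation, left shifts by constants, and equality of the $m$ lowest bits, which is $2^{k-m}(t_1-t_2)=0$. A *discrete variable* has an explicitly listed finite domain. A *formula* is a Boolean circuit whose inputs are equations and tests $y=c$ on discrete variables. We write $R_F$ for the set of solutions of a formula $F$.

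A *model* is a list of *factors* $(\varphi,\omega_1,\omega_0)$, where $\varphi$ is a formula and the weights $\omega_1,\omega_0$ are nonnegative rationals. The factor takes the value $\omega_1$ when $\varphi$ holds and $\omega_0$ otherwise. It is *hard* if $(\omega_1,\omega_0)=(1,0)$. The *partition function* $Z$ is the sum, over all assignments, of the product of the factors. Model counts are partition functions, and conditional probabilities are ratios of them. The *size* $s\ge2$ of an input is its encoding length plus $k$.

The *primal graph* joins variables that occur in a common factor. The *equation graph* is its subgraph on the words, joining those that occur in a common equation. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins an ancestor to a descendant. Roots have depth 1, and the *treedepth* is the least height of such a forest. Throughout, $w\ge1$ bounds the treewidth of the primal graph, and $h\ge1$ bounds the treedepth of the equation graph.

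A *monotone circuit* has binary $+$ and $\times$ gates, and its inputs are indeterminates and nonnegative constants. Its size is its number of nodes. When weights are treated as indeterminates, variable elimination, junction trees and compilation to d-DNNF all yield monotone circuits for $Z$ (see Darwiche 2003).

We write $\mathbb Z_2\subset\mathbb Q_2\subset\mathbb C_2$ for the 2-adic integers, the 2-adic numbers and the completed algebraic closure, with $|2|=1/2$. We use a standard consequence of the Newton polygon.

**Fact 1.** *Let $f=\sum_j f_jt^j$ converge on the disc $|t|<R$ of a complete, algebraically closed nonarchimedean field. Then $f$ has no zero on the disc if and only if $f_0\neq0$ and $|f_j|R^j\le|f_0|$ for all $j$. In that case $1/f$ converges on the disc, $|f(t)-f_0|\le|f_0||t|/R$, and $|f(t)|=|f_0|$.*

## 3 Related Work

Existing counters for bounded integers and bit-vectors use bit-level hashing (Chistikov, Dimitrova and Majumdar 2015), word-level hashing (Chakraborty et al. 2016), or bit-blasting followed by propositional counting (Shaw and Meel 2026). They accept richer languages than ours, but have no polynomial time bound without an oracle. Even the associativity of bit-blasted multiplication is hard for resolution (Liew 2026). Summing over classes of interchangeable values is the idea behind lifted inference and inference modulo theories (de Salvo Braz et al. 2016).

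For explicit domains, bounded treewidth suffices for efficient inference (Lauritzen and Spiegelhalter 1988) and is essentially necessary (Chandrasekaran, Srebro and Harsha 2008). For linear real arithmetic, Zeng et al. (2020) showed that long paths are a further obstacle. Our hardness proof for paths uses the same subset-sum idea.

Counting roots modulo a prime power $p^k$ takes polynomial time for one variable (Dwivedi, Mittal and Saxena 2019). Robelle, Rojas and Zhu (2021) treat curves with separated variables. The closest algorithm is that of Chakrabarti and Saxena (2023), which is polynomial in $p$ and $k$ when both the number of variables and the degree are fixed. We treat only $p=2$, but fix neither quantity.

Our algorithm follows the projection and lifting pattern of cylindrical algebraic decomposition (Collins 1975; for $p$-adic cells see Denef 1986). Clusters of roots are used to obtain polynomial bounds for real cells by Binyamini and Novikov (2019). Trivialization by isometries appears, in residue characteristic zero, in the work of Halupczok (2014). Our analytic input, Lemma 1, is the convergence bound of Dwork and Robba (1979) and Dwork and van der Poorten (1992); see Bilu and Borichev (2011, Theorem 4.4). We need it for analytic coefficients, so we include a proof with a weaker constant. The counting argument for monotone circuits is classical (see Jerrum and Snir 1982).

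## 4 Word-level Symmetries

Fix a set of equations of size $s$ and an elimination forest of its equation graph, of height $h\le s$. For a word $u$, let $X_u$ be the tuple of words on the path from its root to $u$, inclusive. The words of an equation lie on one such path, and we *attach* the equation to the deepest of them. Equations without words can be evaluated at once.

The monic polynomial $(u^2-u)^k$ vanishes modulo $2^k$ at every integer. We expand each term gate by gate, reducing modulo these polynomials and modulo $2^k$. In time $s^{O(h)}$, every equation attached to $u$ takes the form $f\equiv0\pmod{2^k}$. Here $f\in\mathbb Z[X_u]$ has coefficients in $[0,2^k)$ and degree less than $2k$ in each word.

**Types.** Let $a$ assign 2-adic integers to $X_u$. Its *type* $\tau_u(a)$ is defined from the leaves upward. It consists of

- the truth values at $a$ of the equations attached to $u$, and
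- for each child $v$ of $u$, the multiset $\{\tau_v(a,b): b\in\mathbb Z/2^k\}$.

The type depends only on $a$ modulo $2^k$. Types can be exponentially large, and the algorithm never computes them.

**Projection polynomials.** Again from the leaves upward, put
$$H_u=u\cdot\prod_{\substack{f\ne0\\ \text{attached to }u}}f\ \cdot\prod_{v\text{ child of }u}\operatorname{Res}_v\!\left(G_v,\frac{\partial G_v}{\partial v}\right),\tag{1}$$
and let $G_u\in\mathbb Z[X_u]$ be the primitive squarefree part of $H_u$. The resultants are nonzero because $G_v$ is squarefree and divisible by $v$.

Let $\sigma$ be the least power of two with $\sigma\ge4s^3$, and define
$$D_{h+1}=1,\qquad D_i=\sigma D_{i+1}^2=\sigma^{2^{h-i+1}-1},\qquad R_i=D_i^3.$$
If $u$ has depth $i$, induction gives $\deg H_u\le1+2s^3+2sD_{i+1}^2\le D_i$.

We next describe how the roots of a polynomial move with a parameter $t$.

**Lemma 1.** *Let $G(t,y)$ be monic of degree $N\ge1$ in $y$, with coefficients in $\mathbb C_2[[t]]$ that converge on $|t|<R$. Suppose its discriminant has no zero on this disc. Then its $N$ roots in $\mathbb C_2[[t]]$ converge on $|t|<R/N^2$.*

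On a slightly smaller disc, the motion of the roots extends to a motion of all of $\mathbb Z_2$ that preserves distances.

**Lemma 2.** *Let $G(t,y)$ have degree $N\ge1$ in $y$, with coefficients in $\mathbb Q_2[[t]]$ that converge on $|t|<R$. Suppose that $G(t,0)=0$ and that $\operatorname{Res}_y(G,\partial G/\partial y)$ has no zero on this disc. Then there are series $c_b\in\mathbb Q_2[[t]]$, for $b\in\mathbb Z_2$, that converge on $|t|<R/N^3$ and satisfy there:*

1. *$c_b(0)=b$ and $c_0(t)=0$;*
2. *$|c_b(t)-c_{b'}(t)|=|b-b'|$;*
3. *if $G(0,b)\ne0$, then $G(t,c_b(t))\ne0$.*

These motions can be composed down every branch of the forest.

**Theorem 1.** *Let $u$ have depth $i$. Let $\xi$ be an $i$-tuple of series in $\mathbb Q_2[[t]]$ that converge on $|t|<R_i$ and map $\mathbb Z_2$ into $\mathbb Z_2$. If $G_u(\xi(t))$ has no zero $t\in\mathbb C_2$ with $|t|<R_i$, then $\tau_u(\xi(t))=\tau_u(\xi(0))$ for all $t\in\mathbb Z_2$.*

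## 5 Algorithm

Algorithm 1, called WordReduce, assigns to each word $u$ a set $L_u$ of *labels*, which are integer assignments to $X_u$. Each label receives a multiplicity $\mu_u$.

> **Algorithm 1** WordReduce
> 1. Compute every $G_u$ from (1).
> 2. For each word $u$, in order of increasing depth:
> 3. &emsp; For each label $a$ of the parent of $u$ (the empty tuple if $u$ is a root):
> 4. &emsp;&emsp; For each pair $(b,e)$ returned by WordReduceCore$(u,a,0,0)$:
> 5. &emsp;&emsp;&emsp; Add $(a,b)$ to $L_u$ and set $\mu_u(a,b)=2^{k-e}$.

Algorithm 2 partitions the values of $u$ into residue classes. Let $u$ have depth $i$, and put $g(y)=G_u(a,y)$. Call the class $b+2^e\mathbb Z_2$ *safe* if $g(b+2^et)$ has no zero with $|t|<R_i$. By Fact 1, safety is tested by comparing the powers of two that divide the integer coefficients of this polynomial.

> **Algorithm 2** WordReduceCore$(u,a,b,e)$
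> 1. If $e=k$ or $b+2^e\mathbb Z_2$ is safe:
> 2. &emsp; Find $j\in\{0,\dots,D_i\}$ with $g(b+2^ej)\neq0$.
> 3. &emsp; Return $\{(b+2^ej,\,e)\}$.
> 4. Return WordReduceCore$(u,a,b,e+1)\ \cup$ WordReduceCore$(u,a,b+2^e,e+1)$.

For an assignment $a$ to all $n$ words, let $a_u$ be its restriction to $X_u$. Let $\operatorname{tv}(a)$ be the vector of truth values of all equations at $a$.

**Theorem 2.** *Given equations of size $s$ and an elimination forest of height $h$, WordReduce runs in deterministic time $s^{O(2^h)}$, and $|L_u|\le s^{O(2^h)}$ for every $u$. For every real function $\Phi$ of the truth values,*
$$\sum_{x\in(\mathbb Z/2^k)^n}\Phi(\operatorname{tv}(x))=\sum_{\substack{a\in\mathbb Z^n\\ a_u\in L_u\text{ for all }u}}\Phi(\operatorname{tv}(a))\prod_u\mu_u(a_u).\tag{2}$$

For a suitable forest, the right side of (2) is an ordinary graphical model on the original graph.

**Theorem 3.** *A model of size $s$ whose equation graph has treedepth $h$ can be converted, in deterministic time $s^{O(2^h)}$, into a model with only discrete variables. The partition function is unchanged and the primal graph gains no edges. If the primal graph has treewidth at most $w$, then $Z$, and a monotone circuit for $Z$ as a polynomial in the weights, can be computed in deterministic time $s^{O(w2^h)}$.*

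When the treewidth is large, the reduction still shortens the words that a hash function must cover.

**Corollary 1.** *Let $F$ be a formula of size $s$ with $n$ words, whose equation graph has treedepth $h$. In time $s^{O(2^h)}$ one can construct Boolean circuits $F_0,\dots,F_{nk}$, in which each word is replaced by $O(2^h\log s)$ input bits, such that $|R_F|=\sum_j2^j|R_{F_j}|$.*

Types also preserve nested quantification, and hence projected counts.

**Corollary 2.** *Allow quantifiers over words. The solutions of a formula of size $s$ with $n$ free words, quantifier nesting depth $q$ and no discrete variables can be counted in deterministic time $s^{O(2^{n+q})}$.*

## 6 Limits of Word-level Inference

The two parameters multiply in the exponent of Theorem 3. For monotone circuits this cannot be avoided, and the proof needs no complexity assumption.

**Theorem 4.** *Fix $w\ge4$ and $h\ge1$. There are models of arbitrarily large size $s$, with primal treewidth at most $w$ and equation treedepth at most $h$, for which every monotone circuit computing $Z$ from the weights of the non-hard factors has size at least $s^{w2^h/36}$.*

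For general algorithms we have the following classification.

**Theorem 5.** *Let $\mathcal H\subseteq\mathcal G$ be minor-closed classes of graphs containing the empty graph. Consider the models with primal graph in $\mathcal G$ and equation graph in $\mathcal H$. If $\mathcal G$ has bounded treewidth and $\mathcal H$ has bounded treedepth, then $Z$ is computable in polynomial time. Otherwise, deciding whether $Z>0$ is NP-hard.*

In the second case, no randomized polynomial-time algorithm approximates $Z$ within any factor unless $\mathsf{NP}=\mathsf{RP}$. Finally, the restriction to ring operations is needed.

**Proposition 1.** *Satisfiability is NP-hard for formulas with a single word once any one of the following is allowed: arbitrary extraction, unsigned comparison, bitwise conjunction, right shift, or unsigned remainder.*

## 7 Conclusions and Future Work

When the equation graph has bounded treedepth, a word used in ring arithmetic is worth only logarithmically many bits for the purpose of counting. Together with treewidth, this determines the tractable minor-closed classes of word-level models, assuming $\mathsf P\ne\mathsf{NP}$.

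Our results are theoretical. The constants in the exponents are large, and we have not implemented the algorithm. An implementation could replace the bounds $D_i$ by the degrees that actually occur. It would also be interesting to know which restricted uses of comparison and extraction are compatible with width reduction.

## Appendix

### Detailed Proofs

**Proof of Lemma 1.** The roots of $G(0,y)$ are distinct, so each lifts uniquely to a root in $\mathbb C_2[[t]]$. Let $T$ be the ring of series $\sum a_jt^j$ over $\mathbb C_2$ with $a_j\to0$, equipped with the multiplicative norm $\max_j|a_j|$.

Substitute $\lambda t$ for $t$, where $0<|\lambda|<R$. The coefficients of $G$ now lie in $T$, and by Fact 1 the discriminant is a unit of $T$. Since $|\lambda|$ can approach $R$, it suffices to prove convergence on $|t|<N^{-2}$ in this situation.

Let $E$ be the completion of the fraction field of $T$, and let $\Omega$ be its algebraic closure. The derivation $\partial=d/dt$ satisfies $|\partial a|\le|a|$. It therefore extends continuously to $E$, and then uniquely to $\Omega$. The Taylor map
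$$\theta(z)=\sum_{j\ge0}\frac{\partial^jz}{j!}\,\delta^j$$
is a ring homomorphism $\Omega\to\Omega[[\delta]]$. For $a\in T$, all coefficients of $\theta(a)$ have absolute value at most $|a|$. This property passes to quotients and limits, so it holds on $E$.

For $0<r\le1$, let $\Omega_r$ be the set of $z$ for which $\theta(z)$ converges on $|\delta|<r$. It is a ring between $E$ and $\Omega$, hence a field. For nonzero $z\in\Omega_r$, the identity $\theta(z)\theta(1/z)=1$ shows that $\theta(z)$ has no zero on that disc. Fact 1, applied over the completion of $\Omega$, gives
$$|\partial^jz/j!|\le|z|\,r^{-j}\qquad(z\in\Omega_r).\tag{3}$$

*Unramified extensions lie in $\Omega_1$.* A finite unramified extension of $E$ is generated by a root $z$ of a monic polynomial $P$ with integral coefficients and $|P'(z)|=1$. The series $\theta(z)$ is the root of $\theta(P)$ with constant term $z$. Solving for its coefficients one at a time requires division only by $P'(z)$. All its coefficients are therefore integral, and $z\in\Omega_1$.

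*A square root costs a factor of four.* Suppose that $z^2=a\in\Omega_r$ with $a\neq0$. Then
$$\theta(z)=z\sum_{j\ge0}\binom{1/2}{j}\left(\frac{\theta(a)}{a}-1\right)^j,\qquad\left|\binom{1/2}{j}\right|\le4^j.$$
Only terms with $j\le m$ contribute to the coefficient of $\delta^m$. By (3), this coefficient has absolute value at most $|z|(4/r)^m$. Hence $z\in\Omega_{r/4}$.

*Elements of degree at most $N$.* The field $E$ is complete, has residue characteristic two, and has the divisible value group $2^{\mathbb Q}$. Its inertia group thus equals its wild inertia group, which is a pro-2 group (Neukirch 1999, Chapter II, §9). Consequently, every finite extension of the maximal unramified extension of $E$ is a tower of quadratic extensions. An element of degree at most $N$ over $E$ needs at most $\log_2N$ such steps, so it lies in $\Omega_{N^{-2}}$. This applies to all $N$ roots of $G$ in $\Omega$.

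*Specialization to $t=0$.* In $S=T[y]/(G)$ the element $\partial G/\partial y$ is invertible, so $\partial$ extends to $S$ by implicit differentiation. Write
$$\partial^jy/j!=\sum_{l<N}b_{jl}\,y^l,\qquad b_{jl}\in T.$$
Each map $S\to\Omega$ sending $y$ to a root of $G$ commutes with $\partial$. Apply (3) to these $N$ distinct roots and invert their Vandermonde matrix. This gives $|b_{jl}|\le CN^{2j}$, with $C$ independent of $j$.

Now let $\alpha\in\mathbb C_2[[t]]$ be a root of $G$. The map $y\mapsto\alpha$ also commutes with $\partial$, so the coefficient of $t^j$ in $\alpha$ is $\sum_lb_{jl}(0)\alpha(0)^l$. Since $|b_{jl}(0)|\le|b_{jl}|$, this coefficient has absolute value $O(N^{2j})$. ∎

**Proof of Lemma 2.** Up to sign, the resultant is the leading coefficient times the discriminant, so neither has a zero on $|t|<R$. Divide by the leading coefficient and apply Lemma 1. The roots $\alpha_1,\dots,\alpha_N$ converge on $|t|<R/N^2$, and their pairwise differences have no zeros there. Put $\beta_i=\alpha_i(0)$ and $d_i(t)=\alpha_i(t)-\beta_i$. Fact 1 gives
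$$|d_i(t)-d_j(t)|\le\frac{N^2|t|}{R}\,|\beta_i-\beta_j|.\tag{4}$$

For $b\in\mathbb Z_2$, let $\Gamma(b)$ be the set of indices $i$ minimizing $|b-\beta_i|$. Define
$$c_b(t)=b+\frac1{\#\Gamma(b)}\sum_{i\in\Gamma(b)}d_i(t).$$
The coefficients of the $\alpha_i$ lie in the splitting field of $G(0,y)$ over $\mathbb Q_2$. Its Galois group permutes the $\alpha_i$, fixes $b$ and preserves absolute values. It thus preserves $\Gamma(b)$, and so $c_b\in\mathbb Q_2[[t]]$. Property 1 holds because $d_i(0)=0$ and one root is identically zero.

Let $|t|<R/N^3$, and put $\eta=N^3|t|/R<1$. For $i\in\Gamma(b)$ and any $j$, the ultrametric inequality gives $|\beta_i-\beta_j|\le|b-\beta_j|$. Moreover, $|1/\#\Gamma(b)|\le N$. Averaging over $i\in\Gamma(b)$ and using (4), we obtain
$$|c_b(t)-b-d_j(t)|\le\eta\,|b-\beta_j|\qquad\text{for every }j.\tag{5}$$
It follows that $|c_b(t)-\alpha_j(t)|=|b-\beta_j|$ for every $j$. This proves property 3.

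For property 2, let $b\ne b'$. We distinguish two cases.

- **Case 1:** $|b-b'|<|b-\beta_j|$ for all $j$. Then $b$ and $b'$ have the same distance to each $\beta_j$. Hence $\Gamma(b)=\Gamma(b')$ and $c_b(t)-c_{b'}(t)=b-b'$.
- **Case 2:** $|b-\beta_j|\le|b-b'|$ for some $j$. Then also $|b'-\beta_j|\le|b-b'|$. Applying (5) to $b$ and to $b'$ shows that $c_b(t)-c_{b'}(t)$ differs from $b-b'$ by at most $\eta|b-b'|$.

In both cases $|c_b(t)-c_{b'}(t)|=|b-b'|$. ∎

**Proof of Theorem 1.** We use induction from the leaves upward. The polynomials $G_u$ and $H_u$ have the same zeros. Thus no factor in (1) vanishes at $\xi(t)$ when $|t|<R_i$.

Let $f\ne0$ be attached to $u$. By Fact 1, $|f(\xi(t))|$ is constant on the disc, which contains $\mathbb Z_2$ because $R_i>1$. The truth value of $f\equiv0\pmod{2^k}$ is therefore constant. The same holds trivially if $f=0$.

Let $v$ be a child of $u$, and let $N\le D_{i+1}$ be the degree of $G_v$ in $v$. Put $G(t,y)=G_v(\xi(t),y)$. The resultant in (1) has no zero along $\xi$, and neither does the leading coefficient of $G_v$, which divides it. Also $G(t,0)=0$, since $v$ divides $G_v$. Lemma 2 provides series $c_b$ on a disc of radius
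$$R_i/N^3\ \ge\ D_{i+1}^6/D_{i+1}^3\ =\ R_{i+1}.$$
For $t\in\mathbb Z_2$ we have $c_b(t)\in\mathbb Q_2$ and $|c_b(t)|=|b|\le1$. Thus $b\mapsto c_b(t)$ is a distance-preserving map of $\mathbb Z_2$ into itself.

Choose a complete set $B\subset\mathbb Z_2$ of residues modulo $2^k$ that avoids the finitely many roots of $G(0,y)$. For $b\in B$, property 3 lets us apply the induction hypothesis to the tuple $(\xi,c_b)$. This gives
$$\tau_v(\xi(t),c_b(t))=\tau_v(\xi(0),b)\qquad(t\in\mathbb Z_2).$$
By property 2, the $2^k$ elements $c_b(t)$ with $b\in B$ are distinct modulo $2^k$. They are therefore again a complete set of residues. The multiset of types of $v$ is thus the same at $\xi(t)$ as at $\xi(0)$. This holds for every child $v$, so the types of $u$ agree. ∎

### Analysis of WordReduce

**Lemma 3.** *Let $u$ have depth $i$. Each call to WordReduceCore made by Algorithm 1 returns at most $D_i^5$ pairs. Their classes partition $\mathbb Z/2^k$, and $\tau_u(a,\cdot)$ is constant on each class.*

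**Proof.** If $u$ is a root, then $g=G_u\ne0$. Otherwise, line 2 of Algorithm 2 has ensured that the projection polynomial of the parent is nonzero at $a$. By (1), the resultant belonging to $u$ is nonzero at $a$, so again $g\neq0$. Since $\deg g\le D_i$, line 2 always succeeds.

The classes form a partition by construction. On a class with $e=k$ the type is constant by definition. On a safe class it is constant by Theorem 1, applied to $\xi(t)=(a,b+2^et)$.

If $b+2^e\mathbb Z_2$ is unsafe, then $|b-\beta|<2^{-e}R_i$ for some root $\beta$ of $g$. Two integers satisfying this for the same $\beta$ are at distance less than $2^{-e}R_i$. As $R_i$ is a power of two, each root accounts for at most $R_i$ classes modulo $2^e$. Hence at most $D_iR_i=D_i^4$ classes are split at each level $e<k$. The initial class is split because $g(0)=0$. The number of pairs returned is at most $2kD_i^4\le D_i^5$. ∎

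**Lemma 4.** *All polynomials $G_u$ can be computed in time $s^{O(2^h)}$.*

**Proof.** Let $\|f\|$ be the sum of the ordinary absolute values of the coefficients of $f$. Each input polynomial has $\|f\|\le2^k(2k)^h$. If $v$ has depth $i+1$, expanding the Sylvester determinant bounds the norm of its resultant by $(D_{i+1}\|G_v\|)^{2D_{i+1}}$. If $u$ has depth $i$, Mahler's (1962) bound for integer factors gives $\|G_u\|\le2^{iD_i}\|H_u\|$. Coefficient lengths therefore grow by a factor $D_i^{O(1)}$ at depth $i$. Since $\prod_iD_i\le\sigma^{2^{h+1}}$, they remain $s^{O(2^h)}$.

A polynomial of degree at most $2D_i$ in $i$ variables has at most $(2D_i+1)^i$ monomials. This is $s^{O(2^h)}$, because $i2^{h-i}\le2^h$. Products can be computed in time polynomial in these bounds, and so can resultants, by evaluation and interpolation.

For the squarefree part, note that $H_u$ divides $V\cdot\partial H_u/\partial x$ for all $x\in X_u$ exactly when every irreducible factor of $H_u$ divides $V$. So $G_u$ is, up to a scalar, the nonzero $V$ of least degree with this property. For each candidate degree, the identities $V\cdot\partial H_u/\partial x=H_uW_x$ form a homogeneous linear system of size $s^{O(2^h)}$ in the coefficients of $V$ and the $W_x$. ∎

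**Proof of Theorem 2.** By Lemma 3, $|L_u|\le\prod_iD_i^5\le\sigma^{10\cdot2^h}$. The entries of labels are less than $(D_1+1)2^k$. Together with Lemma 4, this bounds the running time.

Introduce an indeterminate $\zeta_f$ for each equation, and define
$$U_u(a)=\prod_{f\text{ attached to }u}\zeta_f^{[f(a)\equiv0]}\ \prod_{v\text{ child of }u}\ \sum_{b\in\mathbb Z/2^k}U_v(a,b).$$
By induction, $U_u(a)$ is determined by $\tau_u(a)$. Let $a$ be a label of the parent of $v$, or the empty tuple if $v$ is a root. Lemma 3 gives
$$\sum_{b\in\mathbb Z/2^k}U_v(a,b)=\sum_{b:\,(a,b)\in L_v}\mu_v(a,b)\,U_v(a,b).\tag{6}$$

Consider the product, over all roots $v$, of $\sum_bU_v(b)$. Expanding it by the definition gives $\sum_x\zeta^{\operatorname{tv}(x)}$. Expanding it by (6) at every word gives $\sum_a\zeta^{\operatorname{tv}(a)}\prod_u\mu_u(a_u)$, where $a$ ranges as in (2). Comparing coefficients shows that each truth vector has the same total multiplicity on both sides of (2). ∎

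**Proof of Theorem 3.** We find an elimination forest of least height by trying every root in each connected component and recursing on what remains. With an increasing bound on the height, this takes time $s^{O(h)}$. In the resulting forest, the subtree of every word induces a connected subgraph of the equation graph.

Run WordReduce, and replace each word $u$ by a discrete variable with domain $L_u$ and unary weight $\mu_u$. Evaluate each equation from the label of the word to which it is attached. For each edge of the equation graph, add a hard factor requiring the label of the ancestor to be a prefix of the label of the descendant. No new edge is created.

Suppose these hard factors hold, and let $u$ have depth $i$. Along each edge inside the subtree of $u$, the two labels agree in their first $i$ entries. The subtree is connected, so all its labels extend that of $u$. The admissible labellings are therefore exactly the assignments $a$ in (2). Apply (2) for each assignment to the original discrete variables and sum. This shows that $Z$ is unchanged.

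A tree decomposition of width at most $w$ can be found in time $s^{O(w)}$ (Arnborg, Corneil and Proskurowski 1987). The junction tree algorithm then uses tables with $s^{O(2^h(w+1))}$ entries. It only adds and multiplies, so it yields the required monotone circuit. After denominators are cleared, every intermediate value has $2^hs^{O(1)}$ bits. ∎

**Proof of Corollary 1.** Use the preceding construction, and encode labels and discrete values by their indices in binary. Let $F_j$ check that the indices are valid, that the prefix conditions hold, that $F$ is true, and that $\prod_u\mu_u=2^j$. Every multiplicity is a power of two that is at most $2^k$, so the claim follows from (2). ∎

**Proof of Corollary 2.** Rename the bound words apart. Arrange the free words in a path, and place the bound words below it according to quantifier nesting. This is an elimination forest of height at most $n+q$.

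For a bound word $u$, the truth of the scope of its quantifier is determined by $\tau_u$ and the truth values of the equations attached above $u$. This follows by induction, since a quantifier depends only on the multiset of truth values of its scope. For a free word $u$, the same induction applies to the number of satisfying completions of an assignment to $X_u$.

By Lemma 3, each quantifier may thus range over the labels that extend the current one. Each sum over a free word may be replaced by the corresponding weighted sum. The resulting recursion visits each label at most once. ∎

### Proofs of the Lower Bounds

**Proof of Theorem 4.** Put $\ell=2^{h-1}$ and $m=(w-2)\ell$. Then $m\ge2$ and $m\ge w2^h/4$. Let $Q=2^r\ge m$ be large, and set $k=r\ell$. Take $w-2$ words, called *hubs*. Each has $\ell$ digits in base $Q$. We identify digits with elements of $\mathbb F_Q$, so that the hubs encode a vector $c\in\mathbb F_Q^m$.

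A *reader* for digit $j\in\{0,\dots,\ell-1\}$ of a hub $z_0$ consists of new words $z_1,\dots,z_j$ and the hard factors
$$\big(Q^{\ell-i}z_i=0\big)\ \wedge\bigvee_{0\le d<Q}\big(z_i=z_{i-1}-dQ^{i-1}\big),\qquad1\le i\le j.$$
These force $z_i$ to equal $z_0$ with its $i$ lowest digits cleared. Digit $j$ then equals $d$ exactly when $Q^{\ell-j-1}(z_j-dQ^j)=0$.

Let $C\subseteq\mathbb F_Q^m$ be a Reed–Solomon code of dimension $\lceil m/3\rceil$. Two of its codewords that agree in at least $m/3$ positions are equal. For each row $\gamma$ of a parity-check matrix, introduce fresh readers for all $m$ digits and discrete variables $y_0,\dots,y_m$ over $\mathbb F_Q$. Add the hard factors $y_0=0$, $y_m=0$ and $y_j=y_{j-1}+\gamma_jc_j$, the last written as a disjunction of $Q^2$ cases.

Finally, give each digit $c_j$ one more reader. For each $d$, add a factor with formula $c_j=d$ and weights $(\zeta_{j,d},1)$. The hubs determine all other variables, so
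$$Z=\sum_{c\in C}\ \prod_{j=1}^m\zeta_{j,c_j}.$$

Each component of the equation graph is a hub with pendant paths of at most $2^{h-1}-1$ vertices, so its treedepth is at most $h$. Deleting the hubs from the primal graph leaves paths, and chains of edges and triangles with pendant paths. These have treewidth at most two, so the primal graph has treewidth at most $w$. For fixed $w,h$ and large $r$, the size satisfies $s\le Q^2r^{O(1)}\le Q^3$.

Consider a monotone circuit for $Z$. For each $c\in C$, choose a parse tree that produces its monomial with a positive coefficient. Descend from the root, always to a child of largest degree, until the degree is at most $2m/3$. The node reached has degree greater than $m/3$. Assign its gate to $c$.

Suppose that $c$ and $c'$ are assigned the same gate. In the parse tree of $c$, replace the chosen subtree by that of $c'$. There is no cancellation, so the resulting monomial belongs to a codeword. This codeword agrees with each of $c$ and $c'$ in at least $m/3$ positions, and hence $c=c'$. The circuit therefore has at least
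$$|C|\ge Q^{m/3}\ge s^{m/9}\ge s^{w2^h/36}$$
nodes. ∎

**Proof of Theorem 5.** If both parameters are bounded, Theorem 3 applies.

Suppose that $\mathcal G$ has unbounded treewidth. Being minor-closed, it contains every planar graph (Robertson and Seymour 1986). Planar 3-colourability is NP-complete (Garey and Johnson 1979). It is expressed by a model with no words whose primal graph is the input graph.

Suppose that $\mathcal H$ has unbounded treedepth. A depth-first search forest is an elimination forest, so graphs of large treedepth contain long paths. Hence $\mathcal H$, and therefore $\mathcal G$, contains every path. Given a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $b$, choose the least $k$ with $2^k>b+\sum_ja_j$. Use the hard factors
$$x_0=0,\qquad(x_j=x_{j-1})\vee(x_j=x_{j-1}+a_j)\quad(1\le j\le m),\qquad x_m=b.$$
Both graphs are paths, and $Z>0$ exactly when the instance has a solution. ∎

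**Proof of Proposition 1.** For $0\le j<k-1$, each of the following says that bit $j$ of $x$ is zero:
$$\mathsf{extract}(x,j,j)=0,\qquad2^{k-1-j}x<2^{k-1},\qquad x\mathbin{\&}2^j=0,$$
$$2^{k-1}(x\gg j)=0,\qquad x\bmod2^{j+1}=x\bmod2^j.$$
Given a propositional formula with $m$ variables, take $k=m+1$ and substitute the available test for each variable. The resulting formula has one word and is satisfiable exactly when the original is. ∎
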